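\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{\textbf{On the geometric condition and the singular weight in hierarchical control of coupled stochastic parabolic systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Stackelberg--Nash null controllability for two coupled stochastic parabolic equations with bounded random coefficients. The leader acts locally in the first drift and globally in both diffusion terms. The coefficient $a_{21}$ has a strict sign on part of the leader's region, and in our positive results the followers' controls are sufficiently expensive. Elgrou and Oukdach treated followers who track both components on a common observation set meeting the leader's region, and whose costs carry a singular weight. We first remove all conditions on the observation sets, keeping the weight. We then remove the weight, for targets that decay exponentially at the final time, in two cases: in dimension one with arbitrary observation sets, and in any dimension with a common observation set if $a_{12}$ and $a_{21}$ have strict signs on an open part of its intersection with the leader's region. Finally, a planar example with random coefficients shows that the unweighted statement is false under the original hypotheses alone, for every choice of the cost parameters.
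\end{abstract}

\noindent\textbf{Keywords:} Hierarchical control; Nash equilibrium; Stochastic parabolic systems; Carleman estimates; Lack of controllability.\\[2pt]
\noindent\textbf{AMS Mathematics Subject Classification:} 93B05, 93B07, 60H15, 91A65.

\section{Introduction}

In a hierarchical control problem several agents act on one system with different aims. A leader moves first \cite{St}, and the followers reply with a Nash equilibrium of their own costs \cite{Na}. The leader has to reach a prescribed final state while anticipating this reply.

For partial differential equations this point of view goes back to Lions \cite{Li}. Null controllability of scalar parabolic equations in this sense was proved in \cite{AFS}, and further configurations of the observation sets were treated in \cite{AFGS}. Stochastic equations are studied in \cite{OBEM,EO2}.

Systems with one localized leader are more delicate; see \cite{HTP,HT,AS} for the deterministic case. The Carleman inequality first proposed in \cite{HTP} was incorrect, and the corrigendum changes the followers' costs. One remedy, used in \cite{HT}, is to insert in these costs a weight that blows up at the final time, so that the followers are forced to switch off. This weight and a common observation set are still assumed in the recent one-dimensional work \cite{LB}. In the related insensitizing problem of \cite{BER}, two localized controls are used when both components are observed.

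Our starting point is the paper of Elgrou and Oukdach \cite{EO} on coupled stochastic systems. Their Theorem 1.1 concerns followers who track both components and have weighted costs. Their Theorem 1.2 concerns unweighted costs, when only the second component is tracked. Both require a common observation set that meets the leader's region. They leave open the case of distinct observation sets \cite[Remark 1.4]{EO} and that of unweighted costs involving the first component \cite[Section 5]{EO}. We address these two questions.

We use the weights of Fursikov and Imanuvilov \cite{FI}, the weighted identity method of Tang and Zhang \cite{TZ}, and the usual elimination of local terms in cascade systems \cite{GT}. The main new step in the positive results is to show that, near the final time, forward and backward solutions are almost orthogonal for the Carleman weight. One observed combination of them therefore controls both.

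\subsection{Statement of the problem}

Let $T>0$, let $G\subset\R^N$ be a bounded domain with smooth boundary $\Gamma$, and put $Q=(0,T)\times G$. Let $G_0,G_i,\cO_{i,d}$ $(1\le i\le m)$ be nonempty open subsets of $G$ with $G_0\cap G_i=\emptyset$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $(\mathcal F_t)$. The subscript $\mathcal F$ indicates adapted processes. We write $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(G)$, and $\|z\|^2=\E\iint_Q|z|^2$. Functions on subsets of $G$ are extended by zero. All parabolic equations carry homogeneous Dirichlet conditions.

Given $A=(a_{jk})\in L^\infty_{\mathcal F}(0,T;L^\infty(G;\R^{2\times2}))$ and $e_1=(1,0)^\top$, the state $y=(y_1,y_2)^\top$ solves
\begin{equation}\label{state}
dy-\Delta y\,dt=\Big[Ay+e_1\Big(\chi_{G_0}u_1+\sum_{i=1}^m\chi_{G_i}v_i\Big)\Big]dt+(u_2,u_3)^\top dW,\qquad y(0)=y^0,
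\end{equation}
where $y^0\in L^2_{\mathcal F_0}(\Omega;L^2(G;\R^2))$. The leader chooses
\[
u=(u_1,u_2,u_3)\in\mathscr U=L^2_{\mathcal F}(0,T;L^2(G_0))\times L^2_{\mathcal F}(0,T;L^2(G))^2
\]
and pays $J(u)=\frac12|u|_{\mathscr U}^2$. Follower $i$ has a target $y_d^i\in L^2_{\mathcal F}(0,T;L^2(\cO_{i,d};\R^2))$, chooses $v_i\in\mathscr H_i=L^2_{\mathcal F}(0,T;L^2(G_i))$, and pays
\[
J_i=\frac{\alpha_i}2\,\E\iint_Q\chi_{\cO_{i,d}}M_i(y-y^i_d)\cdot(y-y^i_d)+\frac{\beta_i}2\|\varrho v_i\|^2 .
\]
Here $\alpha_i,\beta_i>0$, the $M_i$ are constant symmetric nonnegative matrices, and $\varrho:(0,T)\to[1,\infty)$ is measurable. We set
\[
\eps_i=\alpha_i/\beta_i,\qquad \eps=\eps_1+\dots+\eps_m .
\]
A Nash equilibrium for $u$ is a tuple $(v_i)$ in which each $v_i$ minimizes $J_i$ when the other controls are fixed. We call $u$ a \emph{null control} if the state generated by $u$ and its Nash equilibrium satisfies $y(T)=0$ a.s. In all the theorems below, the equilibrium exists and is unique for every $u$.

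Theorem 1.1 of \cite{EO} corresponds to $M_i=I$ and $\varrho=\rho_*=\exp\frac{c\lambda}{t(T-t)}$, with $c>0$ and $\lambda$ large. The open problems in \cite[Section 5]{EO} correspond to $\varrho\equiv1$ with $M_i=I$ or $M_i=\diag(1,0)$.

\subsection{The main results}

A coefficient $a$ has a \emph{strict sign} on $\cO_0$ if, for some $a_0>0$, either $a\ge a_0$ a.e.\ or $-a\ge a_0$ a.e.\ in $\Omega\times(0,T)\times\cO_0$. Our standing assumption is that
\begin{equation}\label{H}
a_{21}\text{ has a strict sign on a nonempty open set }\cO_0\subset G_0 .
\end{equation}
The constants in the next two theorems depend only on $T$, the sets, $|A|_\infty$, $a_0$ and the $M_i$. The first theorem puts no condition on the observation sets.

\begin{thm}\label{T1}
Assume \eqref{H}. There are $K,\eps_0,C>0$ with the following property. If $\eps\le\eps_0$ and $\varrho(t)^2\ge e^{K/(T-t)}$, then for every $y^0$ and all targets there is a unique null control $\widehat u$ minimizing $J$ among null controls, and
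\[
|\widehat u|^2_{\mathscr U}\le C\Big(\E|y^0|_2^2+\sum_{i=1}^m\|y_d^i\|^2\Big).
\]
\end{thm}

The second theorem removes the weight.

\begin{thm}\label{T2}
Let $\varrho\equiv1$. Assume \eqref{H} and one of the following conditions:
\begin{itemize}
\item[(i)] $N=1$, the sets $\cO_{i,d}$ and the matrices $M_i$ being arbitrary;
\item[(ii)] $N\ge1$, $a_{12}$ has a strict sign on $\cO_0$, and for all $i$ one has $\cO_{i,d}=\cO_d\supset\cO_0$ and $M_i=\diag(1,\mu)$, with $\mu\ge0$.
\end{itemize}
Then there are $K,\eps_0,C>0$ with the following property, where $\rho(t)=e^{K/(T-t)}$. If $\eps\le\eps_0$, then for every $y^0$ and all targets with $\|\rho y_d^i\|<\infty$ there is a unique null control $\widehat u$ minimizing $J$ among null controls, and
\[
|\widehat u|^2_{\mathscr U}\le C\Big(\E|y^0|_2^2+\sum_{i=1}^m\|\rho y_d^i\|^2\Big).
\]
\end{thm}

The third theorem shows that (i) does not extend to $N=2$, and that the condition on $a_{12}$ cannot be dropped from (ii). We write $B_r$ for the disc of radius $r$ centred at $0$.

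\begin{thm}\label{T3}
Let $T>0$, $m\ge1$, $\mu\in\{0,1\}$, $\varrho\equiv1$ and $R=e^{-12}/16$. Take $G=B_1\subset\R^2$, $G_0=B_R$ and, for all $i$,
\[
G_i=\cA:=\{\tfrac12<|x|<1\},\quad \cO_{i,d}=G,\quad M_i=\diag(1,\mu),\quad y_d^i=\chi_{(7T/8,\,15T/16)}(t)\,\chi_{\cA}(x)\,e_1 .
\]
There is a bounded adapted matrix $A$, smooth in $x$ and with $a_{21}=1$ on $G_0$, such that no null control exists, whatever $y^0$ and $\alpha_i,\beta_i>0$ are.
\end{thm}

\begin{rmk}
The weight $\rho_*$ is admissible in Theorem \ref{T1} for large $\lambda$. Thus \cite[Theorem 1.1]{EO} holds although the observation sets may differ and may miss $G_0$.
\end{rmk}

\begin{rmk}
The example in Theorem \ref{T3} satisfies all the standing hypotheses of \cite{EO}. Its target vanishes near $T$, so no decay condition at $T$ excludes it. Hence both problems in \cite[Section 5]{EO} have a negative answer in general, and a positive answer under (i) or (ii).
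\end{rmk}

Section \ref{s2} treats the Nash equilibrium and Section \ref{s3} the Carleman estimates. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{s4}, and Theorem \ref{T3} in Section \ref{s5}. Section \ref{s6} lists remaining questions.

\section{Nash equilibrium}\label{s2}

This section follows \cite{AFS,EO}. For the standard well-posedness and energy estimates of linear forward and backward stochastic parabolic equations, see \cite{LZ}.

\subsection{Existence, uniqueness and characterization}

\begin{prop}\label{nash}
For any $\eps$, a tuple $(v_i)$ is a Nash equilibrium for $u$ if and only if $v_i=-\eps_i\varrho^{-2}z_1^i|_{G_i}$ for all $i$, where
\begin{equation}\label{z}
dz^i+\Delta z^i\,dt=-\big[A^\top z^i+\chi_{\cO_{i,d}}M_i(y-y_d^i)\big]dt+Z^i\,dW,\qquad z^i(T)=0 .
\end{equation}
If $\eps$ is small, independently of $\varrho$, there is exactly one equilibrium.
\end{prop}

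\begin{proof}
Write $y=\bar y+\sum_j\Lambda_jv_j$, where $\bar y$ is the state without followers and the $\Lambda_j:\mathscr H_j\to L^2_{\mathcal F}(0,T;L^2(G;\R^2))$ are bounded and linear. At an equilibrium $w_i=\varrho v_i$ lies in $\mathscr H_i$, by comparison with $v_i=0$. By convexity, the equilibrium conditions are
\[
w_i+\eps_i\varrho^{-1}\Lambda_i^*\Big[\chi_{\cO_{i,d}}M_i\Big(\bar y+\sum_j\Lambda_j(\varrho^{-1}w_j)-y_d^i\Big)\Big]=0,\qquad 1\le i\le m .
\]
It\^o's formula gives $\Lambda_i^*[\cdots]=z_1^i|_{G_i}$. The linear part of this system is the identity plus an operator of norm at most $C\eps$, so it is invertible for small $\eps$.
\end{proof}

\subsection{The adjoint system}

For $\phi^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\R^2))$, consider
\begin{equation}\label{adj}
\begin{cases}
d\phi+\Delta\phi\,dt=(-A^\top\phi+F)\,dt+\Phi\,dW,\qquad F=\sum_i\chi_{\cO_{i,d}}M_i\psi^i,\\
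\partial_t\psi^i-\Delta\psi^i=A\psi^i+\eps_i\varrho^{-2}\chi_{G_i}\phi_1e_1,\\
\phi(T)=\phi^T,\qquad\psi^i(0)=0 .
\end{cases}
\end{equation}
The forward energy estimate reads
\begin{equation}\label{en}
\E|\psi^i(t)|_2^2\le C\eps^2\int_0^t\varrho^{-4}\,\E|\phi|_2^2 .
\end{equation}
The backward one reads $\E|\phi(t)|_2^2\le C\E|\phi(t')|_2^2+C\int_t^{t'}\E|F|_2^2$ for $t\le t'$. For small $\eps$, which we assume in Sections \ref{s3} and \ref{s4}, these estimates give a unique solution of \eqref{adj} by contraction. Taking the supremum over $t\le t'$ and absorbing, they also give
\begin{equation}\label{mono}
\E|\phi(t)|_2^2\le C\,\E|\phi(t')|_2^2,\qquad 0\le t\le t'\le T .
\end{equation}
If $y$ is the equilibrium state for $u$, It\^o's formula for $\langle y,\phi\rangle+\sum_i\langle z^i,\psi^i\rangle$ yields
\begin{equation}\label{dual}
\E\langle y(T),\phi^T\rangle=\E\iint_Q(\chi_{G_0}u_1\phi_1+u_2\Phi_1+u_3\Phi_2)+\E\langle y^0,\phi(0)\rangle+\sum_i\E\iint_Q\chi_{\cO_{i,d}}M_iy_d^i\cdot\psi^i .
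\end{equation}
The observed quantity is therefore $\cN=\|\chi_{G_0}\phi_1\|^2+\|\Phi\|^2$.

\section{Carleman estimates for the system \eqref{adj}}\label{s3}

\subsection{Preliminaries}

Fix an open ball $\cB\Subset\cO_0$. Let $\xi=\xi_0^4$, where $\xi_0\in C_c^\infty(\cO_0;[0,1])$ equals $1$ on $\cB$. Then $|\nabla\xi|+|\Delta\xi|\le C\xi^{1/2}$.

\begin{lm}\label{sig}
There are $\sigma,p\in C^4(\overline G)$ with $\sigma<0$, $\partial_\nu\sigma\le0$ on $\Gamma$, and
\[
4\nabla^2\sigma+pI>0\ \text{ on }\overline G,\qquad 4\nabla^2\sigma(\nabla\sigma,\nabla\sigma)-p|\nabla\sigma|^2>0\ \text{ on }\overline G\setminus\cB .
\]
If $N=1$, one can also take $p=0$ outside $\cB$.
\end{lm}

\begin{proof}
By \cite{FI} there is $\eta_0\in C^4(\overline G)$, positive in $G$, zero on $\Gamma$, and without critical points in $\overline G\setminus\cB$. Put $c_0=\max|\nabla^2\eta_0|$, $\sigma=e^{k\eta_0}-e^{2k\max\eta_0}$ and $p=k(4c_0+1)e^{k\eta_0}$. The first expression is at least $ke^{k\eta_0}I$. The second is at least $k^3e^{3k\eta_0}|\nabla\eta_0|^2(4k|\nabla\eta_0|^2-8c_0-1)$, which is positive off $\cB$ for large $k$.

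If $N=1$, take instead a smooth $\sigma<0$ with $\sigma''>0$ on $\overline G\setminus\cB$, with $\sigma'>0$ on the left component of this set, and with $\sigma'<0$ on the right one. Then take $0\le p\in C_c^\infty(\cB)$ large on the compact set $\{\sigma''\le0\}$.
\end{proof}

If $N=1$, we use the second choice and set $\kappa=\frac2T\max|\sigma'|^2$. If $N\ge2$, we set $\kappa=0$. In both cases $\kappa p=0$ outside $\cB$. For $\lambda\ge1$, put
\[
\gamma=\frac1{t(T-t)},\qquad s=\lambda\gamma,\qquad \ell=\gamma(\lambda\sigma-\kappa\lambda^2),\qquad\theta=e^\ell .
\]
We have $|\gamma'|\le C\gamma^2$ and $|\gamma''|\le C\gamma^3$. For $t\ge3T/4$ we also have $\gamma'\ge T\gamma^2/2$. Hence, on $[3T/4,T)$ and for some $c>0$,
\begin{equation}\label{lt}
\ell_t\le-c\gamma^2,\qquad\text{and}\qquad \ell_t+|\nabla\ell|^2\le-c\gamma^2\ \text{ if }N=1 .
\end{equation}
Define $S_\pm=\Delta+|\nabla\ell|^2\pm\ell_t$, the skew-symmetric operator $D=2\nabla\ell\cdot\nabla+\Delta\ell$, and
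\begin{gather*}
I_\pm(z)=\|s^{3/2}\theta z\|^2+\|s^{1/2}\theta\nabla z\|^2+\|S_\pm(\theta z)\|^2,\\
(z,z')_\xi=\E\iint_Q\xi s^3\theta^2zz',\qquad L(z)=(z,z)_\xi .
\end{gather*}
We consider adapted weak solutions of
\begin{equation}\label{pm}
(-)\quad dz+\Delta z\,dt=f\,dt+Z\,dW,\qquad\qquad(+)\quad\partial_tz-\Delta z=f,
\end{equation}
with $f,Z\in L^2_{\mathcal F}(0,T;L^2(G))$, and we put $Z=0$ in case $(+)$. The function $v=\theta z$ satisfies, respectively,
\begin{equation}\label{conj}
dv=(-S_-v+Dv+\theta f)\,dt+\theta Z\,dW,\qquad\qquad(\partial_t+D)v=S_+v+\theta f .
\end{equation}
The next lemma is a variant of the estimates of \cite{FI,TZ}. We prove it because we need both the term $S_\pm(\theta z)$ and the shift $\kappa\lambda^2$.

\begin{lm}\label{car}
For all large $\lambda$, with $C$ independent of $\lambda$, solutions of \eqref{pm} satisfy
\[
I_\pm(z)\le C\big(L(z)+\|\theta f\|^2+\|s\theta Z\|^2\big).
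\]
\end{lm}

\begin{proof}
Since $\ell(T-t)=\ell(t)$, case $(+)$ follows pathwise from case $(-)$ by time reversal. In case $(-)$, the process $(T-t)z$ has zero terminal value and an $L^2$ source, so it is a strong solution. Thus $v\in L^2_{\mathcal F}(0,T;H^2\cap H^1_0)$, $\theta Z\in L^2_{\mathcal F}(0,T;H_0^1)$ and $v(0)=v(T)=0$.

Write $S=S_-=\Delta+q$, so that $|q|\le Cs^2$. It\^o's formula for $\int_G(|\nabla v|^2-qv^2)$ gives
\[
0=\E\iint_Q\big[2|Sv|^2-2Sv\,Dv-2\theta fSv-q_tv^2+|\nabla(\theta Z)|^2-q\theta^2Z^2\big].
\]
Integration by parts gives
\[
-2\int_GSv\,Dv=-2\int_\Gamma\partial_\nu\ell\,|\partial_\nu v|^2+\int_G\big[4\nabla^2\ell(\nabla v,\nabla v)+(2\nabla q\cdot\nabla\ell-\Delta^2\ell)v^2\big],
\]
and the boundary term is nonnegative. We add the identity $\int_G[sp(|\nabla v|^2+vSv-qv^2)-\frac s2v^2\Delta p]=0$ and obtain
\[
\E\iint_Q\big[|Sv|^2+sp\,vSv+s(4\nabla^2\sigma+pI)(\nabla v,\nabla v)+bv^2\big]\le\|\theta f\|^2+C\|s\theta Z\|^2,
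\]
where
\begin{align*}
b&=2\nabla q\cdot\nabla\ell-q_t-\Delta^2\ell-spq-\tfrac s2\Delta p\\
&=s^3\big[4\nabla^2\sigma(\nabla\sigma,\nabla\sigma)-p|\nabla\sigma|^2\big]-\kappa p\lambda^3\gamma\gamma'+O(\lambda^2\gamma^3).
\end{align*}
By Lemma \ref{sig}, $b\ge cs^3-Cs^3\chi_{\cB}$ for large $\lambda$. To conclude, use $|sp\,vSv|\le\frac12|Sv|^2+Cs^2v^2$ and $\theta|\nabla z|\le|\nabla v|+Cs|v|$.
\end{proof}

For a solution of \eqref{adj}, put $I(\phi)=I_-(\phi_1)+I_-(\phi_2)$ and
\[
g=F_1-a_{21}\phi_2,\qquad K=\tfrac2T(\lambda\max|\sigma|+\kappa\lambda^2),\qquad\rho=e^{K/(T-t)} .
\]

\begin{lm}
For all large $\lambda$ and every solution $z$ of \eqref{pm},
\begin{align}
I(\phi)&\le C\big(L(\phi_2)+\|\theta F\|^2\big)+C_\lambda\cN,\label{a}\\
|(g,z)_\xi|&\le C_\lambda\,\cN^{1/2}\big(I_\pm(z)+\|\theta f\|^2+\|Z\|^2\big)^{1/2},\label{b}\\
\E|\phi(0)|_2^2+\|\rho^{-1}\phi\|^2&\le C_\lambda I(\phi).\label{c}
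\end{align}
\end{lm}

\begin{proof}
All the functions $\theta\gamma^k$ are bounded. For \eqref{a}, apply Lemma \ref{car} to $\phi_1,\phi_2$ and absorb $\|\theta A^\top\phi\|^2\le C\lambda^{-3}I(\phi)$.

For \eqref{b}, let $w=\xi s^3\theta^2$. It\^o's formula for $\int_Gw\phi_1z$ gives
\[
(g,z)_\xi=-\E\iint_Q\Big(\phi_1\big[w_tz+w(f\pm\Delta z)-\Delta(wz)-a_{11}wz\big]+w\Phi_1Z\Big).
\]
The integrand is supported in $G_0$, and $\theta|\Delta z|\le|S_\pm(\theta z)|+C\theta(s|\nabla z|+s^2|z|)$. Each term has a spare factor $\theta$, which absorbs all powers of $\gamma$. The Cauchy--Schwarz inequality gives \eqref{b}.

Finally, $\theta\ge\rho^{-1}$ for $t\ge T/2$. For $t\le T/2$, \eqref{mono} gives $\E|\phi(t)|_2^2\le C\int_{T/2}^{3T/4}\E|\phi|_2^2$. This proves \eqref{c}.
\end{proof}

\subsection{Carleman estimate for arbitrary observation sets}

\begin{prop}\label{P1}
Assume \eqref{H} and fix a large $\lambda$. Suppose that $\varrho^2\ge\rho$ or that $N=1$. Then $I(\phi)\le C\cN$ for small $\eps$.
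\end{prop}

\begin{proof}
By \eqref{H}, and by \eqref{b} with $z=\phi_2$,
\[
a_0L(\phi_2)\le|(F_1-g,\phi_2)_\xi|\le\|s^{3/2}\theta F\|\,I(\phi)^{1/2}+C\cN^{1/2}\big(I(\phi)+\|\theta F\|^2+\cN\big)^{1/2}.
\]
With \eqref{a} and Young's inequality, this gives $I(\phi)\le C\cN+C\sum_i\|\gamma^{3/2}\theta\psi^i\|^2$. It therefore suffices to prove
\begin{equation}\label{small}
\|\gamma^{3/2}\theta\psi^i\|^2\le C\eps^2I(\phi).
\end{equation}
If $\varrho^2\ge\rho$, this follows from \eqref{en} and \eqref{c}.

Let $N=1$. The same two inequalities give $\E|\psi^i(t)|_2^2\le C\eps^2I(\phi)$ for $t\le3T/4$. For later times we use a weighted energy estimate of the kind used by Aronson \cite{Ar}. By \eqref{conj}, $w=\gamma^{3/2}\theta\psi^i$ satisfies
\[
\frac12\frac d{dt}|w|_2^2+|\nabla w|_2^2\le\int_G\Big(\ell_t+|\nabla\ell|^2+\frac{3\gamma'}{2\gamma}+C\Big)|w|^2+\eps^2|\gamma^{3/2}\theta\phi_1|_2^2 .
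\]
By \eqref{lt}, the bracket is at most $-c\gamma^2+C\gamma+C$ on $[3T/4,T)$, so it is bounded above. Gronwall's lemma gives \eqref{small}.
\end{proof}

\subsection{Carleman estimate for two-way coupling}

\begin{prop}\label{P2}
Under the hypotheses of Theorem \ref{T2}(ii), fix a large $\lambda$. Then $I(\phi)\le C\cN$ for small $\eps$.
\end{prop}

\begin{proof}
\textbf{Step 1. Reduction to three local terms.}
As in \cite{AFS}, put $h=\sum_i\psi^i$. Then $F=\chi_{\cO_d}(h_1,\mu h_2)^\top$, and $g=h_1-a_{21}\phi_2$ on $\cO_0$. The functions $h_1$ and $\widetilde h=s^{-3/2}h_2$ solve equation $(+)$ with sources
\[
f_1=a_{11}h_1+a_{12}s^{3/2}\widetilde h+\sum_i\eps_i\chi_{G_i}\phi_1,\qquad f_2=s^{-3/2}a_{21}h_1+\Big(a_{22}-\frac{3\gamma'}{2\gamma}\Big)\widetilde h .
\]
Let $X=I(\phi)+I_+(h_1)+I_+(\widetilde h)+\cN$. This is finite, and we may assume $X>0$. For $\eps\le1$,
\[
\|\theta f_2\|^2\le CX/\lambda,\qquad\|\theta f_1\|^2+\|\theta F\|^2\le CI_+(\widetilde h)+CX/\lambda .
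\]
Lemma \ref{car} gives $I_+(\widetilde h)\le CL(\widetilde h)+CX/\lambda$. Insert this in \eqref{a} and in Lemma \ref{car} for $h_1$, and fix $\lambda$ so large that the terms $CX/\lambda$ are absorbed. We obtain
\begin{equation}\label{X}
X\le C\big(L(\phi_2)+L(h_1)+L(\widetilde h)+\cN\big).
\end{equation}
From now on constants may depend on $\lambda$.

\step{Step 2. Almost orthogonality of $h_1$ and $\phi_2$.}
We claim that, for $0<\delta\le\min(1,T/4)$,
\begin{equation}\label{orth}
|(h_1,\phi_2)_\xi|\le C\big(\delta^{1/2}+\eps e^{K/\delta}\big)X .
\end{equation}
By \eqref{en} and \eqref{c}, $\int_0^{T-\delta}\E|h|_2^2\le C\eps^2e^{2K/\delta}X$. So the times $t<T-\delta$ contribute at most $C\eps e^{K/\delta}X$.

For $t>T-\delta$, put $U=\theta h_1$, $w=\theta\phi_2$ and $\omega=\xi s^3/(2\ell_t)$. By \eqref{lt}, $|\omega|+|\nabla\omega|\le C\gamma$. Since
\[
wS_+U-US_-w=\operatorname{div}(w\nabla U-U\nabla w)+2\ell_tUw,
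\]
we have
\[
\int_G\xi s^3Uw=\int_G\big[\omega(wS_+U-US_-w)+\nabla\omega\cdot(w\nabla U-U\nabla w)\big].
\]
The modulus of the right-hand side is at most
\[
C\gamma^{-1/2}\int_G\big[\gamma^3(U^2+w^2)+\gamma(|\nabla U|^2+|\nabla w|^2)+|S_+U|^2+|S_-w|^2\big].
\]
Since $\gamma^{-1}\le T\delta$ for these times, \eqref{orth} follows.

\step{Step 3. The local term in $\widetilde h$.}
Put $V=\theta\widetilde h$. On $\cO_0$, \eqref{conj} gives $a_{12}s^{3/2}V=(\partial_t+D-S_+-a_{11})U$. Multiply by $\xi s^{3/2}V$, integrate by parts, and use $(\partial_t+D)V=S_+V+\theta f_2$. This gives
\[
\E\iint_Qa_{12}\xi s^3V^2=-\E\iint_Qs^{3/2}U\,\mathcal R,
\]
where
\[
\mathcal R=\xi\Big[2S_+V+\theta f_2+\Big(a_{11}+\frac{3\gamma'}{2\gamma}\Big)V\Big]+2\nabla\xi\cdot(\nabla V+V\nabla\ell)+V\Delta\xi .
\]
We have $|\mathcal R|\le C\xi^{1/2}(|S_+V|+\theta|f_2|+|\nabla V|+s|V|)$. The strict sign of $a_{12}$ therefore yields
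\begin{equation}\label{h2}
L(\widetilde h)\le CL(h_1)^{1/2}X^{1/2}.
\end{equation}

\step{Step 4. Conclusion.}
Suppose $\eps e^{K/\delta}\le1$, and put $\Theta=\delta^{1/2}+\eps e^{K/\delta}+(\cN/X)^{1/2}\le3$. By \eqref{H}, \eqref{orth} and \eqref{b},
\[
a_0L(\phi_2)\le|(h_1,\phi_2)_\xi|+|(g,\phi_2)_\xi|\le C\Theta X .
\]
By \eqref{b} with $z=h_1$,
\[
L(h_1)=(a_{21}\phi_2,h_1)_\xi+(g,h_1)_\xi\le C\Theta^{1/2}X .
\]
Then \eqref{h2} gives $L(\widetilde h)\le C\Theta^{1/4}X$. Since $\cN\le\Theta^2X$, \eqref{X} gives $1\le C\Theta^{1/4}$. Thus $\Theta\ge\Theta_0$ for some $\Theta_0\in(0,1)$ independent of $\delta$, $\eps$ and $\phi^T$. Choose $\delta$, and then $\eps_0$, so that $\delta^{1/2}+\eps_0e^{K/\delta}\le\Theta_0/2$. For $\eps\le\eps_0$ we obtain $X\le4\Theta_0^{-2}\cN$.
\end{proof}

\section{Main controllability results}\label{s4}

Put $\widehat\rho=1$ in the setting of Theorem \ref{T1}, and $\widehat\rho=\rho$ in that of Theorem \ref{T2}.

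\subsection{Observability inequality}

\begin{prop}\label{obs}
In both settings, for small $\eps$, solutions of \eqref{adj} satisfy
\[
\E|\phi(0)|_2^2+\sum_i\|\widehat\rho^{\,-1}\psi^i\|^2\le C\cN .
\]
\end{prop}

\begin{proof}
In both settings $\widehat\rho(t)^{-2}\varrho(t')^{-4}\le\rho(t')^{-2}$ for $t'\le t$. So \eqref{en} gives $\|\widehat\rho^{\,-1}\psi^i\|\le C\|\rho^{-1}\phi\|$. Now apply \eqref{c} and Proposition \ref{P1} or \ref{P2}.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

Let $\mathcal T\phi^T=(\phi_1|_{G_0},\Phi_1,\Phi_2)\in\mathscr U$, and let $l(\phi^T)$ be the sum of the terms of \eqref{dual} that contain $y^0$ or the targets. By \eqref{dual}, $u$ is a null control if and only if
\begin{equation}\label{mom}
\langle u,\mathcal T\phi^T\rangle_{\mathscr U}=-l(\phi^T)\qquad\text{for all }\phi^T .
\end{equation}
Proposition \ref{obs} gives
\[
|l(\phi^T)|^2\le C\Big(\E|y^0|_2^2+\sum_i\|\widehat\rho\,y_d^i\|^2\Big)|\mathcal T\phi^T|^2_{\mathscr U}.
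\]
Hence $\mathcal T\phi^T\mapsto-l(\phi^T)$ is a well-defined bounded functional on the range of $\mathcal T$. Its Riesz representative $\widehat u$ in the closure of this range satisfies \eqref{mom} and the stated estimate. Any other null control differs from $\widehat u$ by a vector orthogonal to the range. So $\widehat u$ is the unique minimizer of $J$ among null controls. \qed

\section{Lack of controllability}\label{s5}

We construct stationary profiles of the adjoint system that are invisible from $G_0$ and have arbitrarily large growth rates. The coefficients are defined from the profiles by division. This device is familiar from Meshkov's example \cite{Me}, which was applied to observability in \cite{DZZ}. Throughout this section we use the data of Theorem \ref{T3} and write $M=\diag(1,\mu)$. The auxiliary notation of Section \ref{s3} is no longer in force.

\subsection{Invisible modes}

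\begin{prop}\label{modes}
There are $n_0,C$ and numbers $\tau=\tau_n\in[n^2,2n^2]$ with the following property. For every $n\ge n_0$ and $\eps\in[1/n,n]$ there are $A\in C_c^\infty(G;\R^{2\times2})$ and $\phi,h\in H^2\cap H_0^1(G;\R^2)$ such that
\begin{gather}
(\Delta+\tau+A^\top)\phi=Mh,\qquad(\Delta-\tau+A)h=-\eps\chi_{\cA}\phi_1e_1,\label{stat}\\
a_{21}=1\text{ and }\phi_1=0\text{ on }G_0,\qquad|A|_\infty\le C,\qquad|\phi|_2+|h|_2\le n^C,\qquad\int_{\cA}h_1\ge e^{-n}.\notag
\end{gather}
\end{prop}

\begin{proof}
Throughout, $n$ is large, and constants and limits are uniform in $\eps\in[1/n,n]$. Fix a radial $\zeta\in C_c^\infty(B_{2R};[0,1])$ equal to $1$ on $B_R$. We use polar coordinates $(r,\vartheta)$.

\step{Step 1. Reduction to two equations.}
Suppose that $f\in C_c^\infty(\cA)$ and $P,H\in H^2\cap H_0^1\cap C^\infty(G)$ satisfy $P\ne0$ on $\operatorname{supp}f$, $H\ne0$ on $B_{2R}$, and
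\begin{equation}\label{PH}
(\Delta+\tau)P=\mu H,\qquad(\Delta-\tau)H+\zeta^2P+F=0,\qquad F=\frac{f(\Delta^2-\tau^2+\eps)f}{\eps P}.
\end{equation}
Quotients are zero outside the support of the numerator. Put $a_{11}=a_{22}=0$ and
\begin{equation}\label{ans}
\begin{gathered}
\phi=\big(\eps^{-1}(\tau-\Delta)f,\;P\big)^\top,\qquad h=(\zeta P+f,\;H)^\top,\\
a_{21}=\zeta+\frac{(\Delta^2-\tau^2+\eps)f}{\eps P},\qquad a_{12}=\frac{(\tau-\Delta)(\zeta P)}H .
\end{gathered}
\end{equation}
The supports of $\zeta$ and $f$ are disjoint, so $a_{12}\phi_1=0$ and $a_{21}h_1=\zeta^2P+F$. Moreover, $(\Delta+\tau)\phi_1+a_{21}P=h_1$ and $(\Delta-\tau)h_1+a_{12}H=-\eps\phi_1$. Hence \eqref{stat} holds, with $a_{21}=1$ and $\phi_1=0$ on $G_0$.

\step{Step 2. High angular frequencies are small near the centre.}
The positive zeros of the Bessel function $\mathrm J_n$ satisfy $j_{n,1}>n$, $j_{n,1}/n\to1$, and $j_{n,2}-j_{n,1}>\pi$ for $n\ge1$; see \cite[Chapter XV]{Wa}. Let $\Lambda=j_{n,1}^2$. Let $E=E_0(r)\cos n\vartheta$ be the corresponding Dirichlet eigenfunction, normalized by $E_0'(1)=-n$. Then $|E|_2^2=\pi n^2/(2\Lambda)$ and $|E|_\infty\le Cn^2$. Put
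\[
\eta=e^{-n},\qquad\tau=\big(\Lambda^2+\mu\eta/|E|_2^2\big)^{1/2}.
\]
Thus $\tau\ge n^2$ and $\tau/n^2\to1$. Call a function \emph{symmetric} if it is even and $2\pi/n$-periodic in $\vartheta$.

Let $U$ be a smooth, symmetric, possibly vector-valued function on $\overline B_{1/4}$ with zero angular mean. We claim that
\begin{equation}\label{dec}
|\Delta U|\le2\tau|U|\ \text{ and }\ |U|\le n^C\quad\Longrightarrow\quad|U|+|\nabla U|\le e^{-5n}\ \text{ on }B_{2R}.
\end{equation}
Indeed, all angular frequencies of $U$ are at least $n$. So $b(r)=\int_0^{2\pi}|U|^2d\vartheta$ satisfies $b(0)=0$ and
\[
b''+b'/r\ge(2n^2/r^2-8n^2)\,b\ge(n^2/r^2)\,b,\qquad0<r\le1/4 .
\]
The maximum principle gives $b(r)\le b(1/4)(4r)^n$. Since $16R=e^{-12}$, we get $|U|_{L^2(B_{4R})}\le n^Ce^{-6n}$. The interior $H^2$ estimate bounds $U$, and hence $\Delta U$, uniformly on $B_{3R}$. The interior gradient estimate then bounds $\nabla U$ on $B_{2R}$. Both lose only a power of $n$, which proves \eqref{dec}. In particular, $|E|\le e^{-5n}$ on $B_{2R}$.

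\step{Step 3. Radial solutions.}
Let $(p,q)$ be the smooth radial solution of
\[
(\Delta+\tau)p=\mu q,\qquad(\Delta-\tau)q+\zeta^2p=0,\qquad q(0)=1,\quad p(0)=\mu/(2\tau).
\]
Then $\omega=2\tau p-\mu q$ satisfies $(\Delta+\tau)\omega=\mu\zeta^2p$ and $\omega(0)=0$. If $\mu=0$, then $p=\omega=0$. We claim that, on $[0,1]$,
\begin{equation}\label{pq}
q'\ge0,\qquad1\le q\le e^{2n},\qquad|\omega|\le\tau^{-3/2}q,\qquad0\le\tau p\le q,\qquad|p'|\le q .
\end{equation}
Consider an interval $[0,r_0]$ on which $|\omega|\le q$. There $0\le\tau p\le q$, so $0\le\Delta q\le\tau q$. It follows that $q'\ge0$, $q''\le\tau q$ and $q'\le\sqrt\tau q$. Also $(\omega'^2+\tau\omega^2)'\le2|\omega'|q/\tau$, whence $(\omega'^2+\tau\omega^2)^{1/2}\le q/\tau$. This strictly improves $|\omega|\le q$, and \eqref{pq} follows by continuity.

Let $Y_\pm$ be the radial solutions on $0<r\le1$ of $(\Delta\pm\tau)Y_\pm=0$ with $Y_\pm(1)=0$ and $Y_\pm'(1)=-n$. Put $Y=Y_++\frac{\omega(1)}{q(1)}Y_-$. In the variable $\varsigma=n(1-r)$, continuous dependence for ordinary differential equations and \eqref{pq} give
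\begin{equation}\label{lay}
E_0\to\varsigma,\qquad Y\to\sin\varsigma,\qquad Y_-\to\sinh\varsigma,\qquad\text{uniformly for }0\le\varsigma\le5 .
\end{equation}
Let $F$ be continuous with compact support in the layer $\{0<\varsigma<5\}$, and let $F_0$ be its angular mean. Let $(p_F,q_F)$ be the radial solution of $(\Delta+\tau)p_F=\mu q_F$, $(\Delta-\tau)q_F=-F_0$ that vanishes for $r\le1-5/n$. Green's formula gives
\[
2\pi n\,q_F(1)=-\int_GFY_-,\qquad2\pi n\,(2\tau p_F-\mu q_F)(1)=\mu\int_GFY_+ .
\]
Define
\begin{equation}\label{rad}
(P_0,H_0)=(p_F,q_F)+a\,(p,q),\qquad a=\frac1{2\pi n\,q(1)}\int_GFY_- .
\end{equation}
This pair solves the two differential equations in \eqref{PH} with source $F_0$, and $H_0(1)=0$. If $\mu=0$, then $P_0=0$. If $\mu=1$, then $4\pi n\tau P_0(1)=\int_GFY$. By \eqref{pq} and Gronwall's lemma in the variable $\varsigma$,
\begin{equation}\label{radb}
|P_0|_{C^1(\overline G)}+|H_0|_\infty\le n^C|F|_\infty .
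\end{equation}

\step{Step 4. Solution of \eqref{PH}.}
Fix a radial $f_*\in C_c^\infty(B_1)$ with $f_*\ge0$ and $\int|\Delta f_*|^2=1$. Put $\varsigma_1=\pi/2$, $\varsigma_2=3\pi/2$ and $x_j=(1-\varsigma_j/n,0)$. Let $f_j$ be the sum of the $n$ rotations, by multiples of $2\pi/n$, of $n^{-5/2}f_*(n^2(x-x_j))$. The functions $f_1,f_2$ are symmetric and have disjoint supports in the layer. Also $|\Delta f_j|_2=1$ and $|f_j|_2^2\le Cn^{-8}$. Hence $g_j=f_j(\Delta^2-\tau^2+\eps)f_j$ satisfies $\int g_j\to1$ and $\int|g_j|\le C$.

Let $\mathcal K$ be the set of symmetric $w\in C(\overline G)$ with $|w|_\infty\le1/n$. By \eqref{lay}, $E+w=\varsigma_j+o(1)$ on $\operatorname{supp}f_j$. Therefore, uniformly in $w\in\mathcal K$,
\begin{equation}\label{lim}
\int_G\frac{g_jE}{E+w}\to1,\qquad\int_G\frac{g_jY}{E+w}\to\frac{\sin\varsigma_j}{\varsigma_j},\qquad\int_G\frac{g_jY_-}{E+w}\to\frac{\sinh\varsigma_j}{\varsigma_j}.
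\end{equation}
We seek $w\in\mathcal K$ and $c_1,c_2\in[\eta/8,\eta]$ such that \eqref{PH} holds with
\[
P=E+w,\qquad f=\sqrt{\eps c_1}\,f_1+\sqrt{\eps c_2}\,f_2,\qquad F=\frac{c_1g_1+c_2g_2}{E+w}.
\]
For any such choice, $|F|_\infty\le n^C\eta$.

If $\mu=0$, take $w=0$, $c_1=c_2=\eta$ and $H=(\tau-\Delta)^{-1}(\zeta^2E+F)$, with Dirichlet conditions.

Let $\mu=1$. Given $w\in\mathcal K$, define $c_1,c_2$ by the linear system
\begin{equation}\label{cs}
\int_GFE=\eta-\int_G\zeta^2(E+w)E,\qquad\int_GFY=0 .
\end{equation}
By Step 2, the first right-hand side is $\eta(1+o(1))$. By \eqref{lim}, the system is invertible, with $c_1/\eta\to1/4$ and $c_2/\eta\to3/4$. The second equation gives $P_0(1)=0$.

Let $\mathcal V$ be the space of symmetric $L^2$ functions orthogonal to $E$ and to all radial functions, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. This space reduces the Dirichlet Laplacian $\Delta_D$. On it, $-\Delta_D\ge\min(j_{n,2}^2,4n^2)\ge\Lambda+1$, so $\Delta_D^2-\tau^2\ge1$. Since $\zeta^2\ge0$, there is a unique $w_\perp\in\mathcal V$ in the domain of $\Delta_D^2$ with
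\[
\Pi\big[(\Delta^2-\tau^2+\zeta^2)w_\perp+\zeta^2E+F\big]=0 .
\]
It satisfies $|w_\perp|_{H^4}\le Cn^4|\zeta^2E+F|_2\le n^C\eta$.

The map $w\mapsto P_0+w_\perp$ is continuous for the uniform norm. By \eqref{radb}, its values have $C^1$ norm at most $n^C\eta\le1/n$. Schauder's theorem gives a fixed point $w\in\mathcal K$.

For $P=E+w$, consider the symmetric function $(\Delta^2-\tau^2+\zeta^2)P+F$. Its radial part vanishes by Step 3, and its projection onto $\mathcal V$ vanishes by the choice of $w_\perp$. It is orthogonal to $E$ by \eqref{cs}, because $(\Lambda^2-\tau^2)|E|_2^2=-\eta$. So it is zero. Thus $P$ and $H=(\Delta+\tau)P$ solve \eqref{PH}, and both vanish on $\Gamma$.

For both values of $\mu$, elliptic regularity makes $P$ and $H$ smooth. They are bounded by $n^C$, and their angular means are $P_0$ and $H_0$.

\step{Step 5. Bounds on the coefficients.}
By \eqref{rad}, \eqref{lim} and \eqref{pq}, $a\ge c\,\eta\,n^{-1}e^{-2n}\ge e^{-4n}$. On $B_{1/4}$, the function $U=(P-P_0,(H-H_0)/\tau)$ satisfies
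\[
\Delta U_1=-\tau U_1+\mu\tau U_2,\qquad\Delta U_2=\tau U_2-\zeta^2U_1/\tau .
\]
So \eqref{dec} applies. Since $(P_0,H_0)=a(p,q)$ on $B_{2R}$, we get from \eqref{pq}
\[
H\ge aq/2>0,\qquad\tau|P|+|\nabla P|\le3aq\qquad\text{on }B_{2R}.
\]
Now $(\tau-\Delta)(\zeta P)=\zeta(2\tau P-\mu H)-2\nabla\zeta\cdot\nabla P-P\Delta\zeta$, so $|a_{12}|\le C$. Since $P\ge1$ on $\operatorname{supp}f$ and $\eps\ge1/n$, we have $|a_{21}-\zeta|\le n^C\eta^{1/2}\le1$. Finally, $\int_{\cA}h_1=\int f\ge n^{-C}\eta^{1/2}\ge e^{-n}$, and \eqref{ans} gives $|\phi|_2+|h|_2\le n^C$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Put $d_n=e^{-\tau_nT/2}$, and let $\mathcal E_n$ be the set of integer multiples of $d_n$ in $[1/n,n]$. It has at most $n/d_n$ elements. Since $\mathcal F_{T/2}$ has no atoms, there are pairwise disjoint events $\Omega_{n,\eps'}\in\mathcal F_{T/2}$, indexed by $n\ge n_0$ and $\eps'\in\mathcal E_n$, with
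\[
\mathbb P(\Omega_{n,\eps'})=\pi_n:=2^{-n}d_n/n .
\]
On $\Omega_{n,\eps'}\times(T/2,T)$, let $A$ be the matrix of Proposition \ref{modes} for $(n,\eps')$. Elsewhere, let $a_{21}=\zeta$ and let the other entries vanish. Then $A$ is bounded, adapted and smooth in $x$, and $a_{21}=1$ on $G_0$.

Let $\alpha_i,\beta_i>0$ and $y^0$ be arbitrary, and write $y_d$ for the common target. The equilibrium conditions are the Euler equations of the strictly convex coercive functional
\[
\|M^{1/2}(y-y_d)\|^2+\sum_i\eps_i^{-1}\|v_i\|^2 .
\]
So every $u$ has exactly one equilibrium. The solutions $z^i$ of \eqref{z} are all equal to one process $z$, and $\sum_iv_i=-\eps\chi_{\cA}z_1$ by Proposition \ref{nash}.

Suppose that $u$ is a null control. For large $n$, pick $\eps'\in\mathcal E_n$ with $|\eps-\eps'|\le d_n$, and let $(\phi,h)$ be the corresponding mode. Put $\Xi=\langle y,\phi\rangle+\langle z,h\rangle$, so that $\Xi(T)=0$. On $\Omega_{n,\eps'}\times(T/2,T)$, equations \eqref{state}, \eqref{z} and \eqref{stat} show that the drift of $\Xi$ is
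\[
-\tau_n\Xi+\langle My_d,h\rangle+(\eps'-\eps)\langle\chi_{\cA}z_1,\phi_1\rangle .
\]
The control $u_1$ is absent because $\phi_1=0$ on $G_0$. Multiply by $e^{\tau_n(t-T/2)}$ and by the indicator $\mathbf 1$ of $\Omega_{n,\eps'}$, and take expectations. The stochastic integrals drop out, and we find
\[
\pi_n\int_{T/2}^Te^{\tau_n(t-T/2)}\langle My_d,h\rangle\,dt\le\E\big[\mathbf 1\,|\Xi(T/2)|\big]+d_ne^{\tau_nT/2}\,\E\Big[\mathbf 1\int_{T/2}^T|z|_2|\phi|_2\,dt\Big].
\]
The left-hand side is at least $\frac T{16}\pi_ne^{3\tau_nT/8}e^{-n}$. By the Cauchy--Schwarz inequality, the right-hand side is at most $C'n^C\pi_n^{1/2}$, where $C'$ depends on $y$ and $z$ but not on $n$. Hence $e^{\tau_nT/8}\le C''n^Ce^{2n}$ for all large $n$. This contradicts $\tau_n\ge n^2$. \qed

\section{Concluding remarks}\label{s6}

Under \eqref{H} and for small $\eps$, the position of the observation sets is irrelevant when the costs carry an exponential weight. For decaying targets, the same holds without the weight when $N=1$. In the plane, the unweighted problem can fail even if every follower observes all of $G$, and a strict sign of $a_{12}$ restores it.

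Several questions remain. The proof of Theorem \ref{T3} uses random coefficients and a nonzero target, and we do not know whether failure can occur with deterministic coefficients or with zero targets. Our positive results keep two features of \cite{EO}: the smallness of $\eps$ and the global controls $u_2,u_3$. We have also not treated distinct observation sets with unweighted costs when $N\ge2$.

\end{document}
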